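# Stable Trace Repair for Hidden Markov Models: Undecidability and a Cube-Root Law for Left-to-Right Routines

Claude

*Autonomous unpublished manuscript*

## Abstract

A rater based on a Hidden Markov Model (HMM) can justify a failing grade by exhibiting a repaired trace that passes. We ask whether it can give similar repairs to similar traces. We prove that it is undecidable whether a given HMM admits deterministic repairs that change by a bounded number of edits per input edit, uniformly over all passing thresholds. For each fixed left-to-right HMM with no step of probability one, a change of $O(T^{1/3})$ edits is achievable, where $T$ is the length of the longest passing trace. A three-state model shows that this is optimal. Randomization makes the expected change polylogarithmic in the trace lengths, with nearly minimal repairs.

## 1 Introduction

Advice is hard to trust if it changes for no visible reason. An elder who makes soup in almost the same way on two days expects almost the same feedback, and a caregiver does not expect one missed sensor reading to rewrite a report. Wilson and Philipose [9] rate a routine by thresholding its MAP likelihood in an HMM. They justify a failure with the closest trace that passes, and they study how the rating changes as more edits are allowed. In this paper, we study how the advice changes with the performance.

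We call a rater *stable* if one edit to its input changes its repaired trace by a bounded number of edits. The closest passing trace can jump, so we let the rater return any passing trace, provided that it leaves passing traces alone. Stability then becomes a property of the activity model.

Related obstacles are known in other settings. Fokkema, de Heide and van Erven [2] show that recourse for some classifiers on $\mathbb R^d$ cannot be continuous. Henzinger, Otop and Samanta [4] show that Lipschitz robustness of a *given* transducer is undecidable. We ask whether *any* stable repair map exists for a given HMM. To our knowledge, this decision problem has not been studied.

Our main result is that it is undecidable. We encode a polyhedron in an HMM that is stable exactly when the polyhedron is contractible. We then determine the worst case for routines that never return to an earlier step, and finally show that randomization avoids both polynomial lower bounds.

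## 2 Overview

In this section, we describe the rater. Logarithms are to base 2.

**The model** An HMM $\lambda=(A,B,\pi)$ has $N$ states and observation alphabet $\Sigma$. We assume throughout that no step is certain, that is, $A_{ij}B_{jo}<1$ for all $i,j,o$. The *cost* of a trace $y$ is $c(y)=-\log\max_{\hat s}p(\hat s,y)$, where $\hat s$ ranges over state paths. The empty trace has cost 0.

**The threshold** Given $\theta\ge0$, the passing set is $P=\{y:c(y)\le\theta\}$. It is finite and closed under prefixes. We write $T$ for the length of its longest member.

**The edits** As in [9], an edit inserts or deletes one observation. We write $d$ for edit distance and call traces at distance 1 *adjacent*.

Unless stated otherwise, the model is fixed, the threshold varies, and constants in $O(\cdot)$ may depend on the model. We provide three pieces of machinery.

1. A correspondence between stable repair and contractibility (Section 3).
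2. Matching upper and lower bounds for left-to-right models (Section 4).
3. A randomized repair algorithm for all models (Section 5).

## 3 Stable Repair for Hidden Markov Models

### 3.1 The Stable Repair Problem

The *sensitivity* of a map $R$ on traces is the maximum of $d(R(y),R(y'))$ over adjacent $y,y'$. A *repair rule* is a map $R:\Sigma^*\to P$ that fixes every member of $P$. Let $\kappa(\lambda,\theta)$ be the least sensitivity of a repair rule. It is an integer, and it is positive if $T\ge1$.

**Definition 1. (Stable Repair Problem)** *An HMM $\lambda$ is stable if $\sup_\theta\kappa(\lambda,\theta)<\infty$. Given an HMM with rational parameters, decide whether it is stable.*

Comparing $y$ with a closest passing trace shows that a rule of sensitivity $C\ge1$ satisfies

$$d(y,R(y))\le(C+1)\,d(y,P)\le 2C\,d(y,P).\tag{1}$$

### 3.2 Kit Models

Let $V$ be a set of $v$ *tools*, covered by a nonempty family $\mathcal K$ of *kits*. Each kit is a subset of $V$ of the same size $r\ge1$. The observations are the tools and two further actions $a,b$. The performer picks a kit $\sigma$ uniformly at random. She then repeatedly picks a uniformly random member of $\sigma\cup\{a,b\}$, except that $b$ is excluded immediately after $a$.

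This is an HMM $\lambda_{\mathcal K}$ with three states per kit, emitting $a$, $b$ and a uniform member of the kit. A trace has positive likelihood exactly when its tools lie in one kit and it has no factor $ab$. We call such a trace *valid*.

Put $w=\log(r+1)$ and $W=\log(r+2)\le2w$. A nonempty valid trace costs $\log|\mathcal K|+f(y)$, where

$$f(y)=W|y|-(W-w)\,\#\{t<|y|:y_t=a\}.$$

Every insertion increases $f$ by an amount in $[w,W]$. The case $T=0$ is trivial, so we assume $T\ge1$. Then $P$ consists of the valid traces with $f(y)\le\theta'$, where $\theta'=\theta-\log|\mathcal K|$. Since $wT\le\theta'$, every valid trace of length at most $T/2$ passes.

Let $\Delta$ be the simplex of probability vectors on $V$, and let

$$X=\{x\in\Delta:\operatorname{supp}x\text{ is contained in a kit}\}.$$

**Lemma 1. (Repairs Give Contractions)** *If $X$ is not contractible, every repair rule has sensitivity greater than $\sqrt{T/(102v^3)}$.*

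*Proof.* Suppose that $R$ has sensitivity $C$ and $T\ge102v^3C^2$. Put $n=8C$ and $m=2Cv^3+1$, so that $m(2n+1)\le T/2$.

For $g\in\mathbb N^V$ with sum $m$, let $z_1,\dots,z_m$ list the tools in a fixed order, with multiplicities $g$. Define

$$y(g)=(a^nz_1b^n)\cdots(a^nz_mb^n).$$

Replacing all its tools by a single tool makes this trace pass. By (1), $R(y(g))$ is therefore obtained from it by at most $4Cm=nm/2$ edits.

At most $m/2$ of the blocks lose all their $a$'s or all their $b$'s. In each remaining block, a surviving $a$ precedes a surviving $b$. The repaired trace is valid, so it has a tool between them. It thus contains at least $m/2$ occurrences of tools. Let $\ell(g)$ be its most frequent tool, which occurs at least $m/(2v)>Cv^2$ times.

Call $g$ *near* $x\in\Delta$ if $\|g-mx\|_\infty<1$. Rounding shows that every $x$ has a near $g$. If $g$ and $g'$ are near the same point, they differ by at most 1 in each coordinate. Their sorted lists then differ in at most $\sum_{j<v}j\le v^2/2$ places, so

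$$d\big(R(y(g)),R(y(g'))\big)\le Cv^2.$$

Hence $\ell(g')$ occurs in $R(y(g))$. Since that trace is valid, the labels of all vectors near $x$ lie in one kit.

Put $\phi_g(x)=\max(0,1-\|g-mx\|_\infty)$, and let $e_u$ be the vertex of $\Delta$ for tool $u$. We have shown that

$$F(x)=\frac{\sum_g\phi_g(x)\,e_{\ell(g)}}{\sum_g\phi_g(x)}$$

is a continuous map from $\Delta$ to $X$.

Now let $x\in X$. Every $g$ near $x$ has $\operatorname{supp}g\subseteq\operatorname{supp}x$. So $y(g)$ passes, $R$ fixes it, and $\ell(g)\in\operatorname{supp}x$. The segment from $x$ to $F(x)$ therefore lies in $X$. Thus the identity of $X$ is homotopic to a map that factors through the convex set $\Delta$, and $X$ is contractible. □

For the converse we use Zeeman's relative simplicial approximation theorem [10]. It states that if a continuous map between finite complexes is simplicial on a subcomplex, then some map that is simplicial on a subdivision of the domain agrees with it on that subcomplex.

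**Lemma 2. (Contractions Give Repairs)** *If $X$ is contractible, then $\lambda_{\mathcal K}$ is stable.*

*Proof.* Since $X$ is contractible, its identity map extends, face by face, to a continuous map $\Delta\to X$. By Zeeman's theorem there is a piecewise linear, hence Lipschitz, extension $F$. Extend it to $\mathbb R_{\ge0}^V$ by $F(tx)=tF(x)$. It remains Lipschitz and preserves coordinate sums.

For $x\in\mathbb N^V$, obtain $h(x)$ by rounding each coordinate of $F(x)$ to its floor or ceiling, preserving the sum. Then:

- $\operatorname{supp}h(x)$ lies in a kit;
- $h(x)=x$ if $\operatorname{supp}x$ lies in a kit;
- $\|h(x+e_u)-h(x)\|_1\le D$ for a constant $D\ge1$.

Table 1 specifies the rule. Its output passes, and each stage fixes passing traces. It remains to bound the sensitivity of each stage independently of $\theta$.

| Stage | Operation |
|---|---|
| Separation | Insert a fixed tool into every factor $ab$. |
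| Relabeling | Let $x$ count the tools and let $h=h(x)$. For each tool $u$, call its occurrences after the $h_u$-th *free*. Overwrite the free positions from left to right with $\max(0,h_u-x_u)$ copies of each $u$, in a fixed order of the tools. |
| Truncation | Return the longest prefix with $f\le\theta'$. |

Table 1: The Repair Rule for Contractible Kit Models

Separation has sensitivity at most 4, since an insertion destroys at most one pair of neighbors and creates at most two.

In relabeling, inserting $a$ or $b$ affects no other position. Inserting a tool changes the set of free positions by at most $D+1$ elements. The rank of a position that stays free therefore changes by at most $D+1$. The same bound holds for each of the $v$ partial sums of the numbers $\max(0,h_u-x_u)$. A position that stays free can receive a different tool only if its rank is within $2(D+1)$ of such a sum. Hence $O(vD)$ positions change.

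For truncation, let $y'$ be $y$ with one symbol inserted, and let $z,z'$ be their truncations. Let $\bar z$ be $z'$ with the inserted symbol removed, if it is present. As $f(\bar z)\le f(z')$, the trace $\bar z$ is a prefix of $z$. Removing the last two symbols of $z$ lowers $f$ by at least $2w\ge W$, which pays for the insertion. So $|z|-|\bar z|\le2$, and $d(z,z')\le3$. □

We are now ready for the main result. We use the following consequence of a theorem of Novikov: no algorithm decides whether a finite simplicial complex is contractible (see [8, Appendix]).

**Theorem 1.** *The model $\lambda_{\mathcal K}$ is stable if and only if $X$ is contractible. The Stable Repair Problem is undecidable, even for mixtures of three-state models, and even under the promise that $\kappa$ is either bounded or $\Omega(\sqrt T)$.*

*Proof.* Lemmas 1 and 2 give the equivalence and the promise. Given a nonempty finite complex, pad each maximal face with new vertices, private to that face, until all have the same size. Take the padded faces as kits. Each padded simplex deformation retracts onto its original face and meets the others only inside that face. So $X$ is homotopy equivalent to the given complex. □

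For example, the kits $\{1,2\},\{2,3\}$ give a stable model. Allowing the third kit $\{1,3\}$ closes a circle and destroys stability.

Topology plays a similar role in social choice, where contractibility characterizes continuous aggregation [1], and in distributed computing, where it makes task solvability undecidable [3]. The particular difficulty here is that a rater can delete the offending tools, or shorten the trace. The blocks $a^nz_ib^n$ make both escapes too expensive.

## 4 Stable Repair for Left-to-Right HMMs

An HMM is *left-to-right* if $A_{ij}=0$ for $j<i$. Such a model describes a routine whose steps are never revisited, so it cannot express the alternation used above. We show that instability still occurs, with a smaller exponent.

**Theorem 2.** *Every left-to-right HMM has $\kappa(\lambda,\theta)=O(T^{1/3})$. There is a three-state left-to-right HMM with $\kappa(\lambda,\theta)=\Omega(T^{1/3})$.*

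### 4.1 A Three-Step Routine

Start in state 1, and let $A_{11}=A_{12}=A_{22}=A_{23}=1/2$ and $A_{33}=1$. State 1 emits $a$ or $b$ uniformly. State 2 emits only $a$. State 3 emits uniformly from $a$, $b$ and two other symbols.

A nonempty path that spends $n$ steps in state 2 costs $2|y|-n$ or $2|y|-n-1$. Let $\rho(y)$ be the length of the longest run of $a$'s in $y$. Then

$$c(y)\ge2|y|-\rho(y)-1\tag{2}$$

for every trace, and in particular $T\le\theta+1$. Also $c(y)\le2|y|-\rho(y)$ for every trace over $\{a,b\}$ that begins with $b$.

**Lemma 3. (Competing Attempts)** *If this model has a repair rule of sensitivity $C\ge1$, then $\theta<2560\,C^3$.*

*Proof.* Put $k=4C$, $E=k^2/2$ and $G=5k^2$, and suppose that $\theta\ge40k^3$. Let $L=\lfloor\theta/2\rfloor+G$, which is at least $4Gk$.

For $x\in\{k,\dots,G\}^k$ with $\min_jx_j=k$, let $y(x)$ be

$$\prod_{j=1}^k\big(b^G\,a^G\,b^{x_j}\,a^G\,b^{G-x_j}\big),$$

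padded at the end with $b$'s to length $L$. We call $b^{x_j}$ the $j$-th *interruption*. It begins just after position $t_j=4Gj-2G$.

Deleting an interruption of length $k$ gives cost at most $2L-2G\le\theta$. By (1), $R(y(x))$ is obtained from $y(x)$ by at most $E$ edits. By (2), it contains a run of $a$'s of length at least $2G-2E-3\ge2G-3E$.

At least $2G-4E=G+3k^2$ symbols of this run come from $y(x)$. The $a$'s of different blocks are separated by more than $E$ symbols $b$, so these symbols all come from one block $j$. At least $3k^2$ come from each side of its interruption, which must have been deleted entirely. Positions shift by at most $E$. Therefore

$$x_j<G,\quad\text{and }R(y(x))\text{ has an }a\text{ at every position within }2k^2\text{ of }t_j.\tag{3}$$

Label $x$ with such a $j$.

The set $\{x\in[k,G]^k:\min_jx_j=k\}$ is a union of unit cubes of dimension $k-1$. Give it the standard triangulation, in which the $k$ vertices of each maximal simplex form a chain of unit coordinate steps. The central projection

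$$x\mapsto\frac{G\mathbf 1-x}{\|G\mathbf 1-x\|_1}$$

carries this to a triangulation of the standard simplex. By (3), a vertex labeled $j$ has an image with positive $j$-th coordinate. Sperner's lemma thus gives a chain $x^1,\dots,x^k$ that carries every label.

Consecutive traces $y(x^i)$ are at distance at most 2. So the sequence

$$y(x^1)\to R(y(x^1))\to\cdots\to R(y(x^k))$$

can be realized with at most $E+2C(k-1)<k^2$ edits in total.

Follow the first $k$ symbols of each interruption of $y(x^1)$ through these edits. There are $k^2$ of them, so one is never deleted. If it belongs to interruption $j$, it stays within $k+k^2\le2k^2$ of $t_j$. This contradicts (3) at the vertex labeled $j$. □

### 4.2 A Matching Repair Rule

The rule must prepare for many competing segmentations at once. A *product* is a language $\Sigma_1^*\cdots\Sigma_r^*$ with $\Sigma_i\subseteq\Sigma$ and $1\le r\le N$. Products are closed under subsequences. When comparing adjacent words, we identify their common positions.

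**Lemma 4. (Universal Marking)** *For each word $z$ and integer budget $\beta\ge0$ there is a set $M(z,\beta)$ of positions, empty for $\beta=0$, such that:*

1. *One edit of $z$, or a unit change of $\beta$, changes the set by $O(1)$ elements.*
2. *For every product $\Lambda$, if at most $\beta$ deletions can bring $z$ into $\Lambda$, then deleting $M(z,\beta)$ does so.*

*Proof.* For each word $u=u_1\cdots u_l$ with $1\le l\le N$, set up a separate line of $l$ queues, with $(N+1)\beta$ tokens in the first. Read $z$ from left to right. At position $t$, each queue $i$ with $u_i=z_t$ passes on one token, if it holds one that arrived before $t$. Tokens passed on by queue $l$ leave the line. Mark $t$ if any token in any line moves.

Consider one queue. An extra arrival makes it longer by one until the first service time at which it would have been empty. This changes its set of departure times by at most one element. Similarly, an extra service time changes that set by at most two elements. By induction along the line, an edit changes the departure set of queue $i$ by at most $2i$ elements, and a unit change of $\beta$ changes it by at most $N+1$. This proves the first property.

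For the second, the case $\beta=0$ is trivial. Let $\beta\ge1$, and suppose that the unmarked word is not in $\Lambda=\Sigma_1^*\cdots\Sigma_r^*$. Greedy parsing gives unmarked positions $p_1\le\dots\le p_r$ with $z_{p_i}\notin\Sigma_i$. The distinct positions among them, $q_1<\dots<q_l$, spell a word $u\notin\Lambda$.

In the line for $u$, queue $i$ is empty at time $q_i$, since $q_i$ is unmarked. By induction on $i$, every token has left queue $i$ by then. So all $(N+1)\beta$ tokens traverse the line, each tracing an occurrence of $u$ as a subsequence. A position serves at most $N$ of these tokens. Thus any $\beta$ deletions leave an occurrence of $u$, and cannot bring $z$ into $\Lambda$. □

*Proof of Theorem 2.* Lemma 3 and $T\le\theta+1$ give the lower bound.

For the upper bound, assume $T\ge1$ and first cut the input to its first $T$ symbols. This map fixes $P$ and has sensitivity at most 2. A shortest edit script can perform its deletions first, so it now suffices to treat traces $y$ of length at most $T$.

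Let all finite step costs $-\log(A_{ij}B_{jo})$ lie in $[w,W]$, with $w>0$. Put

$$\gamma=\max(N,\lceil T^{1/3}\rceil),\qquad J=\lceil(N+3)W/w\rceil,\qquad k=d(y,P).$$

Table 2 specifies the rule.

| Stage | Operation |
|---|---|
| Marking | For each scale $s\in\{\gamma,2\gamma,4\gamma,\dots\}$, cut $y$ from the left into cells of length $\gamma s$, the last possibly shorter. Mark each cell by Lemma 4, with budget $\beta_s=\max(0,\min(6k-3s,\,5s-k))$. |
| Deletion | Delete all marked positions, then the last $J\gamma k$ remaining symbols (or all, if fewer remain). Call the result $\Phi(y)$. |
| Projection | Return a closest passing trace to $\Phi(y)$. |

Table 2: The Repair Rule for Left-to-Right HMMs

If $y$ passes, then $k=0$ and $\Phi(y)=y$. It suffices to show that $\Phi$ has sensitivity $O(\gamma)$ and that $d(\Phi(y),P)=O(\gamma)$.

*Sensitivity.* A budget is positive only if $s/2<k<5s$, which holds for at most four scales. Each scale has at most $\gamma$ cells. One edit of $y$ changes $k$ by at most 1, each budget by at most 6, and each cell by at most one insertion and one deletion. By Lemma 4, the marked set changes by $O(\gamma)$ elements. Dropping a fixed number of final symbols has sensitivity at most 1, and the number dropped changes by at most $J\gamma$.

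*Distance to $P$.* Let $y^*$ be a closest passing trace to $y$. If it is empty, so is $\Phi(y)$. Otherwise, let its MAP path visit the states $q_1<\dots<q_r$. Write $y^*=e_1z_1\cdots e_rz_r$, where $e_i$ is emitted on entering $q_i$ and $z_i$ is emitted on its self-loop.

Let $\Sigma_i$ be the set of symbols that this loop can emit, which is empty if there is no loop. Let $Q$ consist of the words $z_1'\cdots z_r'$, with $z_i'\in\Sigma_i^*$, for which the corresponding path for $e_1z_1'\cdots e_rz_r'$ costs at most $\theta$. The set $Q$ is closed under subsequences, and each of its members is within $N$ edits of $P$. Moreover, deleting some set $Z$ of at most $k+N$ positions brings $y$ into $Q$.

Since $\Phi(y)$ is a subsequence of $y$, we get $d(\Phi(y),P)\le k+2N$. This settles the case $k<\gamma$.

Otherwise, choose the scale with $s\le k<2s$, so that $\beta_s\ge3s\ge|Z|$. Split $y$ into $r$ segments that extend a factorization witnessing $y-Z\in Q$. Deleting $Z$ brings a cell that runs from segment $i$ to segment $i'$ into $\Sigma_i^*\cdots\Sigma_{i'}^*$. By Lemma 4, deleting the marked positions does so too.

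Concatenating over the cells gives a factorization of the unmarked word in $\Sigma_1^*\cdots\Sigma_r^*$. Symbols keep their states, except in the at most $N$ cells that meet several segments. The corresponding path therefore costs at most

$$\theta+W(|Z|+N\gamma s)\le\theta+wJ\gamma k.$$

Dropping $J\gamma k$ symbols either removes this excess or leaves the empty word. In both cases $\Phi(y)\in Q$, so $d(\Phi(y),P)\le N$. □

## 5 Stable Repair for Randomized Raters

A *randomized repair rule* always returns a passing trace and fixes passing traces. As in [5], we say that it has sensitivity at most $C$ if its outputs on any two adjacent traces can be coupled with expected distance at most $C$.

**Theorem 3.** *Fix an HMM, and let $0<\varepsilon\le1$ and $L\ge\max(T,2)$. On traces of length at most $L$, there is a randomized repair rule with sensitivity $O(\varepsilon^{-1}\log^3L)$ and*

$$\mathbb E\,d(y,R(y))\le(1+\varepsilon)\,d(y,P).$$

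*Proof.* The set $P$ is accepted by an automaton that records the hidden state and the accumulated cost, as long as the cost is at most $\theta$. Give it one initial state, and one final state reached by empty transitions. A cost is determined by how often each model parameter is used, so the automaton has $n=L^{O(1)}$ states.

Let $\Lambda_h(p,q)$ be the set of words read on paths from $p$ to $q$ with at most $2^h$ edges. Put $H=\lceil\log(L+1)\rceil$ and $\beta=\lceil2H\ln(4nL)/\varepsilon\rceil\ge2$. We start with the target $\Lambda_H(\text{initial},\text{final})=P$.

To repair $y$ into a nonempty target $\Lambda_h(p,q)$, let $k$ be its distance to that target. If $k=0$ or $h=0$, return a closest word. Otherwise, consider each integer $t\in[-2^h,|y|]$ and each state $r$. Split $y=y^-y^+$ after $\max(t,0)$ symbols, and put

$$s(t,r)=d(y^-,\Lambda_{h-1}(p,r))+d(y^+,\Lambda_{h-1}(r,q)).$$

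Discard candidates with infinite score. Choose $(t,r)$ with probability $\mu(t,r)$ proportional to $s(t,r)^{-\beta}$, repair both parts recursively, and concatenate the results.

*Number of edits.* The least score is $k$, and there are at most $4nL$ candidates. Hence $\mathbb E\,s^\beta\le4nL\,k^\beta$, and Jensen's inequality gives $\mathbb E\,s\le e^{\varepsilon/(2H)}k$. By induction, every call returns a word at expected distance at most $e^{\varepsilon/2}k\le(1+\varepsilon)k\le2k$ from its input.

*Sensitivity.* Let $y'$ be $y$ with a symbol inserted after position $i$, and use primes for its quantities. We show by induction that level $h$ has sensitivity $O((h+1)\beta)$. Level 0 has sensitivity at most 2. If $k<\beta$, any coupling gives expected distance at most $2k+1+2k'=O(\beta)$. So assume $k\ge\beta$.

Match $(t,r)$ for $y$ with $(t,r)$ for $y'$ if $t\le i$, and with $(t+1,r)$ otherwise. Matched splits have one identical part and one adjacent part. Their scores differ by at most 1, so their weights differ by a factor of at most $e^{2\beta/k}$.

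Only the candidates $(i+1,r)$ for $y'$ are unmatched. Their range of $t$ has length $|y'|+2^h\ge k'$, so at least $k'/\beta$ values of $t$ lie within $k'/\beta$ of $i+1$. A unit change of $t$ changes a score by at most 2. These values therefore satisfy

$$s'(t,r)\le(1+2/\beta)\,s'(i+1,r).$$

Thus the unmatched candidates contribute at most a fraction $\eta=e^2\beta/k'$ of each of the sums $\sum(s')^{-\beta}$ and $\sum(s')^{1-\beta}$. They have probability at most $\eta$, and they contribute $O(\beta)$ to $\mathbb E\,s'$.

Comparing normalizing sums now gives $\mu'\ge(1-\delta)\mu$ and $\mu\ge(1-\delta)\mu'$ on matched candidates, where $\delta=\eta+4\beta/k=O(\beta/k)$. Couple the choices so that each matched pair is chosen with probability $\min(\mu,\mu')$. On that event, use the same repair for the identical parts and the inductive coupling for the adjacent parts.

On the remaining event, the conditional expected distance is at most $2s+1+2s'\le3s+2s'$. This event contributes $O(\delta(\mathbb E\,s+\mathbb E\,s'))+O(\beta)=O(\beta)$, which completes the induction. Finally, $H\beta=O(\varepsilon^{-1}\log^3L)$. □

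The recursion through random pivots is due to Kumabe and Yoshida [5], who obtain a bound of the same form for shortest paths under contraction of one edge. An inserted observation adds a whole column to the trellis, and we have adapted the choice of pivot accordingly. Our weights are a scale-free form of the exponential mechanism [6].

## 6 Evaluation

**How stable is the closest passing trace?** Take the model of Section 4.1, with $k\ge3$, $G=10k$ and $\theta=14G$. Use two blocks, with interruptions of lengths $k$ and $k+1$. The run-length argument of Lemma 3, with $E=k$, shows that the unique minimal repair deletes the shorter interruption.

Exchanging the two lengths takes at most four edits. The two repairs are more than $k$ edits apart, because one has $k+1$ symbols $b$ where the other has the middle of a run of $2G$ symbols $a$. At these thresholds, minimal repair has sensitivity $\Omega(T)$. The best deterministic rule has sensitivity $\Theta(T^{1/3})$, and randomization achieves $O(\log^3T)$ on traces of length $O(T)$.

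**How sensitive can a stable model be?** No computable function of the model bounds $\sup_\theta\kappa$ for all stable models. Suppose that one did, and let $C\ge1$ be its value on $\lambda_{\mathcal K}$. Choose an integer $\theta$ with $T\ge102v^3C^2$, and search the finitely many repair rules on traces of length at most $T$. The proof of Lemma 1 uses only such traces. So a rule of sensitivity at most $C$ exists exactly when $X$ is contractible, and the search would decide contractibility. This passage from undecidability to uncomputable growth follows Nabutovsky [7].

**What do the results leave open?** Our unstable models have zero probabilities and reducible transition graphs. We have not settled the irreducible case. Our upper bounds control the repaired observations, and make no claim about their hidden state paths. The deterministic rules also remove the ends of traces. This is allowed by the unnormalized likelihood threshold, but a rater that requires a designated final step would need a separate analysis.

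## 7 Conclusions

We introduced the Stable Repair Problem and showed that it contains the contractibility problem, so no algorithm solves it. For left-to-right routines, the worst-case growth of the optimal deterministic sensitivity is $\Theta(T^{1/3})$. For every fixed model with no certain step, a randomized rater can combine nearly minimal repairs with polylogarithmic expected sensitivity.

## References

[1] G. Chichilnisky and G. Heal. Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Economic Theory*, 31:68–87, 1983.

[2] H. Fokkema, R. de Heide, and T. van Erven. Attribution-based explanations that provide recourse cannot be robust. *J. Machine Learning Research*, 24, 2023. arXiv:2205.15834.

[3] E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Computing*, 28(3):970–983, 1999.

[4] T. A. Henzinger, J. Otop, and R. Samanta. Lipschitz robustness of finite-state transducers. In *Proc. FSTTCS*, 2014. arXiv:1404.6452.

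[5] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *Proc. FOCS*, 2023. arXiv:2211.04674.

[6] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proc. FOCS*, 2007.

[7] A. Nabutovsky. Non-recursive functions, knots "with thick ropes," and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.*, 48, 1995.

[8] M. Tancer. Recognition of collapsible complexes is NP-complete. *Discrete & Computational Geometry*, 55:21–38, 2016. arXiv:1211.6254.

[9] D. H. Wilson and M. Philipose. Maximum a posteriori path estimation with input trace perturbation: Algorithms and application to credible rating of human routines. In *Proc. IJCAI*, 2005.

[10] E. C. Zeeman. Relative simplicial approximation. *Proc. Cambridge Philosophical Society*, 60:39–43, 1964.
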